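# Tight Amortized RMR Bounds for Signaling with One Signaler in Distributed Shared Memory

Claude

*Autonomous unpublished manuscript*

In the signaling problem, one process whose identity is not known in advance must notify an unknown set of polling processes. In the cache-coherent (CC) model this costs $O(1)$ remote memory references (RMRs) per process. Golab (2011) proved that in the distributed shared memory (DSM) model, no deterministic terminating algorithm that uses reads, writes, and either compare-and-swap or load-linked/store-conditional has constant amortized cost.

We remove the assumption of determinism and determine the size of the gap. For $N$ processes, the same primitives, and algorithms that may busy-wait, the amortized RMR complexity in the DSM model is $\Theta(\log\log\log N)$ for randomized algorithms against a strong adaptive adversary, and $\Theta(\log\log N)$ for deterministic algorithms. The randomized lower bound tolerates any fixed error probability below $1/2$. Both algorithms never err and need only reads and writes. The deterministic lower bound is implicit in Golab's proof. To our knowledge, the other three bounds are new.

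**Keywords:** shared memory, remote memory references, amortized complexity, randomization.

## 1 Introduction

A process in the CC model can wait for an event by reading a flag repeatedly. The flag stays in its cache until somebody writes it, so waiting generates almost no traffic, however many processes share the flag. In the DSM model each variable belongs permanently to one process, and only that process can read it for free. Waiting processes must therefore be found and notified individually.

Golab [8] isolated this difference in the *signaling problem*. His main result (Theorem 6.2 and Corollary 6.14 of [8]) concerns deterministic terminating algorithms that use reads, writes, and either Compare-And-Swap (CAS) or Load-Linked/Store-Conditional (LL/SC). For every constant $c$ and all large $N$, each such algorithm has a DSM history in which some number $k$ of participants incur more than $ck$ RMRs.

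Two questions remain. The first is whether the separation survives randomization. Golab's adversary examines what a process is about to do and then removes it from the past of the execution. An adversary that learns coin flips only as they occur cannot do this.

The second is how large the separation is. Tracking the parameters in [8] gives $\Omega(\log\log N)$. The best upper bound we know of for these primitives is $O(\log N)$, obtained by protecting a list of waiters with a lock.

**Summary of contributions.** We answer both questions for the variant studied in [8]: one unknown signaler, unknown waiters, polling semantics, and terminating algorithms with the primitives above.

| Amortized RMRs | CC | DSM, previously | DSM, this paper |
|---|---|---|---|
| Randomized, strong adversary | $O(1)$ | $\Omega(1)$ and $O(\log N)$ | $\Theta(\log\log\log N)$ |
| Deterministic | $O(1)$ | $\Omega(\log\log N)$ (implicit) and $O(\log N)$ | $\Theta(\log\log N)$ |

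The randomized lower bound, Theorem 6.1, contains the main theorem of [8] as a special case. We also prove two further results.

- The optimal amortized overhead of simulating write-through CC registers in the DSM model is $\Theta(\log\log N)$, for deterministic terminating simulations that use these primitives and unbounded space.
- If many processes may signal, and the algorithm must be error-free and wait-free, the gap grows to $\Omega(\log N)$, whatever single-variable primitives are available.

**Road map.** Sections 2–4 present the model, earlier work, and the problem. Section 5 gives the algorithms and Section 6 the matching lower bounds. Section 7 proves the two further results. Sections 8 and 9 discuss limitations and open questions.

## 2 Model

There are $N$ asynchronous processes with IDs $1,\dots,N$. Logarithms are base 2, and $N$ is assumed large.

**Processes and steps.** A process executes one procedure call at a time, and is *idle* between calls. A step is the start or return of a call, a uniformly random choice from a finite set, or an atomic operation on one shared variable. Unless stated otherwise, the operations are read, write and CAS. The operation $\mathrm{CAS}(v,x,y)$ returns the value of $v$ and, if that value is $x$, replaces it by $y$. The lower bounds place no limit on the number or size of variables.

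**Histories.** A *history* is a sequence of steps that the algorithm can produce from its initial state. A process *participates* if it takes a step. Histories are generated by a *strong adaptive adversary* (see [10]). It knows the algorithm and the history so far, including past random choices. It chooses who moves next, and which call an idle process starts.

**Progress properties.** A history is *fair* if no process stops taking steps inside a call. An algorithm is *terminating* if, against every adversary, there is probability zero of a fair history containing a call that never returns. Each finite history has positive probability under some adversary, so a terminating algorithm has the following property.

> **(T)** After any finite history, if the processes with pending calls are run round-robin, then with probability 1 all these calls return.

**Remote memory references.** In the DSM model each variable lies in the *module* of one process, and an operation is an RMR when another process applies it. For the CC model we use write-through caches. Every write is an RMR. A read of $v$ by $p$ is an RMR unless $p$ has accessed $v$ before and nobody else has written $v$ since $p$'s latest access.

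An algorithm has *amortized RMR complexity at most $c$* if, for every $k$ and every adversary that lets at most $k$ processes participate, the expected total number of RMRs is at most $ck$. The algorithm does not know $k$. For deterministic algorithms this is the measure used in [8].

## 3 Related Work

Danek and Hadzilacos [6] separated the two models in worst-case RMR complexity, using group mutual exclusion. Golab [8] gave the amortized separation. We know of no later improvement of it.

Golab also showed that a shared queue of waiters solves signaling at constant amortized cost if Fetch-And-Increment is available. With the read/write lock of Yang and Anderson [14], that solution costs $O(\log N)$. A better deterministic lock cannot help, because of the $\Omega(N\log N)$ total RMR bound of Attiya, Hendler and Woelfel [3]. Against a strong adversary, randomized locks need $\Omega(\log N/\log\log N)$ RMRs, as shown by Giakkoupis and Woelfel [7]. Our algorithms do not put the waiters in any order.

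The upper bounds use the constant-RMR consensus algorithm of Golab, Hadzilacos, Hendler and Woelfel [9]. Two further devices come from [8, Section 7] and [9]: registering in the module of a known leader, and combining a set of waiters with a global flag. The deterministic algorithm uses van Emde Boas's binary search over the levels of a tree [12]. The randomized algorithm uses geometrically shrinking hash tables, as in [1, 4]. The additional ingredients are a way to detect overflow at constant amortized cost, and resizing by sampling.

The lower bounds use the technique of hiding processes and rolling others forward, which [8] takes from Kim and Anderson [11]. Ordering concurrent CAS operations so that all but one fail is also standard [2]. The view of an algorithm as performing a binary search for the number of participants is familiar from multiple access channels [13].

## 4 Problem specification

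A solution provides two procedures. Any process may call `Poll()`, which returns a Boolean, any number of times. Such a process is a *waiter*. Except in Section 7.2, a history contains at most one call to `Signal()`, made by an arbitrary process, the *signaler*.

**Specification 4.1** ([8]). A call to `Poll()` may return true only if a call to `Signal()` has started. It may return false only if no call to `Signal()` returned before that poll started.

An algorithm has *error probability at most $\delta$* if no adversary produces a violation with probability greater than $\delta$. An algorithm that forbids polling after a true answer can be extended at no cost by remembering that answer.

In the CC model, `Signal()` sets a flag and `Poll()` reads it, with a true answer remembered. This solution from [8] is wait-free and costs $O(1)$ RMRs per process, even with many signalers.

## 5 Upper bounds for DSM model

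**Theorem 5.1.** *The signaling problem with one signaler has terminating, error-free DSM algorithms that use only reads and writes and have amortized RMR complexity*

*(a) $O(\log\log N)$, deterministically;*

*(b) $O(\log\log\log N)$, using randomization against a strong adaptive adversary.*

### 5.1 Building blocks

We use one published algorithm.

**Fact 5.2** ([9]). *In the DSM model, $N$-process consensus has a deterministic terminating implementation from reads and writes with $O(1)$ RMRs per process. Each process proposes at most once, and all obtain the same value, which is a value already proposed.*

**Slots.** A *slot* consists of a consensus object and an initially empty register. To *claim* it, a process proposes its ID and writes the decided ID to the register. The decided process is the *owner*. The owner's first claim *succeeds* and all other claims *fail*; a repeated claim reuses the earlier decision. To *read* a slot is to read its register. Once any claim has returned, the register holds the owner's ID.

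**Gates.** A *gate* lets one process run a task while others wait for the result. It has a slot, an initially empty register $out$, flags $ask[w,q]$ in the module of $w$, and flags $go[q]$ in the module of $q$. To *pass* the gate with a given task, a process first claims the slot.

- If the claim succeeds, the process $w$ runs its task and writes the result to $out$. It then scans $ask[w,\cdot]$ locally, sets $go[q]$ for each flag it finds set, and returns the result.
- If the claim fails, the process $q$ sets $ask[w,q]$, where $w$ is the owner, and reads $out$. If $out$ is empty, it spins on $go[q]$. It then returns the value of $out$.

No wake-up is lost, because $q$ sets its flag before reading $out$, while $w$ writes $out$ before scanning. Thus a pass returns only after the task finishes, and in a fair history every pass returns if the task finishes. Charging the write of $go[q]$ to $q$, each pass costs $O(1)$ RMRs apart from the task.

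**Directories.** A *directory* supports `Register()`, called at most once per process, and a single call to `Collect()`. The latter returns a set containing every process whose registration returned before the collect started. The *cost* of a history is its number of RMRs plus the size of this set.

**Lemma 5.3.** *A terminating directory of expected cost $O(ck)$ for at most $k$ participants, where $c\ge1$, gives a terminating, error-free signaling algorithm of amortized complexity $O(c)$.*

*Proof.* Use a flag $S$, and a flag $V[p]$ in each module. `Signal()` sets $S$, collects, and sets $V[p]$ for each collected $p$. The first poll by $p$ registers, then reads and returns $S$. Later polls return true if the first did, and otherwise return $V[p]$.

A true answer implies that the signal has started. If the first poll returns false, then $p$ registered before the collect started, so $V[p]$ is set before `Signal()` returns. Only first polls and the signal incur RMRs. ∎

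### 5.2 A deterministic directory

Assign the processes to distinct leaves of a complete binary tree of height $h=\lceil\log N\rceil$. Each node other than the root has a gate. Each process $p$ has a register $Own[p]$, initially the empty set. Let $G_p(d)$ be the gate at depth $d$ on the path to $p$'s leaf.

```
Register():
    pass G_p(h) with task Link(0, h)

Link(lo, hi):
    if hi = lo + 1:
        Own[p] := the set of nodes whose gates p owns
    else:
        mid := floor((lo + hi) / 2)
        pass G_p(mid) with task Link(lo, mid)
        if p does not own G_p(mid): Link(mid, hi)
```

`Collect()` *expands* the root. To expand an internal node, it reads the slots of the gates of its two children. For each owner $w$ seen for the first time, it adds $w$ to the output, reads $Own[w]$, and expands the internal nodes listed there.

*Proof of Theorem 5.1(a).* Whenever $p$ calls $\mathrm{Link}(lo,hi)$, it owns $G_p(hi)$ and no shallower gate. Moreover, either $lo=0$ or $p$ has passed $G_p(lo)$ without owning it. A process writes $Own[p]$ once, after acquiring all its gates and before finishing any of its tasks.

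*Termination.* A process waiting at a gate owns only deeper gates. Suppose that someone waits forever in a fair history, and choose such a gate of least depth. Its owner never finishes the task, so it waits forever at a shallower gate. This is a contradiction.

*Correctness.* We show that every $p$ that writes $Own[p]$ before the collect starts is found, by induction on the order of these writes. At the time of its write, $p$ owns the gate of a child of the node $u$ at depth $lo$. If $u$ is the root, it is expanded. Otherwise $p$ has passed the gate of $u$, so its owner $w$ had already written a set containing $u$. By induction $w$ is found, and so $u$ is expanded. Expanding $u$ finds $p$.

*Cost.* Each process passes $O(\log h)$ gates. Each process found is a participant and causes $O(\log h)$ expansions. Lemma 5.3 completes the proof. ∎

### 5.3 A randomized directory

A process first estimates the number of participants to within a constant factor in the exponent. This is a binary search over $O(\log\log N)$ possibilities. Insertion into a table then has constant expected amortized cost.

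Let $b_1=8$, $b_{i+1}=b_i+\lfloor b_i/8\rfloor$, and $M_i=2^{8b_i}$. Both $M_i$ and $M_i^{3/4}$ are powers of 4, and
$$M_i^{17/16}\le M_{i+1}\le M_i^{9/8}.$$
Let $\Lambda$ be least with $M_\Lambda\ge N^2$, so $\Lambda=O(\log\log N)$. For each $i\le\Lambda$ there is an array $X_i$ of $M_i$ slots. To *try* $X_i$, a process draws 30 of its slots independently and uniformly, and claims them in turn until a claim succeeds.

Registration has three stages.

1. Start with $lo=0$ and $hi=\Lambda+1$. While $hi>lo+1$, try $X_{mid}$, where $mid=\lfloor(lo+hi)/2\rfloor$. Set $hi=mid$ on success and $lo=mid$ on failure. The final $hi$ is the *class* of the process.
2. In a balanced binary tree of flags whose leaves are the $\Lambda+1$ classes, set every flag on the path to this class.
3. If the class is at most $\Lambda$, run `Place()` in that class.

A process of class $i\le\Lambda$ owns a slot of $X_i$. A process of class $i\ge2$ has failed in $X_{i-1}$.

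Fix a class $i\le \Lambda$, and write $M=M_i$ and $X=X_i$. The class has a register $Size$, initially $M^{3/4}$. It also has a *table* for every power $a$ of 4 with $M^{3/4}\le a<M$. Table $a$ has *layers* of $a,a/4,\dots,1$ cells, and we name each layer by its size. A cell consists of a slot and a separate gate.

```
Place():
    repeat a := Size until a = M or Insert(a, a) = placed

Insert(a, g):
    if g < 1: Resize(a); return full
    loop:
        draw a uniformly random cell of layer g of table a
        if claiming its slot succeeds: return placed
        r := pass its gate with task Insert(a, g/4)
        if this process owns the gate or r = full: return r

Resize(a):
    read M^(3/4) independent uniformly random slots of X
    est := M^(1/4) * (number of these reads that were nonempty)
    Size := the least power of 4 that is at least max(4a, est)
```

`Collect()` follows the set flags to the marked classes. If class $\Lambda+1$ is marked, it returns all $N$ processes. Otherwise, in each marked class it reads $a=Size$ and scans the cells' slots in all tables of size at most $a$. If $a=M$, it scans $X$ as well. It returns the owners it sees.

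The last layer of a table has one gate, so $\mathrm{Resize}(a)$ runs at most once, and only after $Size$ has held $a$. Hence $Size$ takes increasing values $s_1<s_2<\dots\le M$, where $\mathrm{Resize}(s_u)$ writes $s_{u+1}$. An insertion returns `full` only after the resize has finished. Consequently a process enters each table, and each layer, at most once.

A process returns `placed` only if it has itself acquired the slot of a cell. Since $Size$ never decreases, the collect finds every process that registered before it started. It remains to prove termination and bound the cost.

Fix an adversary with at most $k$ participants. We regard the draws for each purpose as read in order from a separate list of independent random values, hidden from the adversary. There is one list for the tries of each array, one for each layer, and one for each resize.

**Lemma 5.4.** *Condition on a finite history in which nobody has yet drawn a cell of table $a$. Let $\nu$ be the number of processes that ever enter that table.*

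*(a) The expected number of draws in the table is at most $3\mathbb E[\nu]+O(a)$.*

*(b) The probability that $\mathrm{Resize}(a)$ is called is at most $18k/a$.*

*Proof.* (a) Consider layer $g$, and let $\nu_g$ be its number of entrants. Let $B$ be the set of its cells whose gates ever yield `placed`. The owners of these gates are distinct, and each owns the slot of a cell in a smaller layer. Therefore $|B|<g/3$. Every draw in the layer, except possibly the last draw of each entrant, lies in $B$.

Call $m\ge1$ *concentrated* if some set of fewer than $g/3$ cells contains at least $2m/3$ of the first $m$ entries of the layer's list. By Hoeffding's inequality and a union bound, this has probability at most $2^g\exp(-2m/9)$. For $m\ge7g$ this is at most $\exp(-m/9)$. So the largest concentrated integer $m^*$, taken to be 0 if there is none, has expectation $O(g)$.

If at least $m\ge3\nu_g$ draws occur, then $m$ is concentrated. The layer thus has at most $3\nu_g+m^*$ draws. For $g<a$ we have $\nu_g\le4g$, since each entrant owns a gate in the preceding layer. Summing over the layers proves (a).

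(b) Stop the history as soon as some layer $g$ has more than $g/9$ entrants. This happens before any resize, because a resize requires an entrant to layer 1. In the rest of the proof, all counts refer to the stopped history.

Every cell drawn so far is the latest draw in that layer of some entrant. Indeed, either a process that drew it has yet to finish its claim, or one has acquired its slot. The number of distinct cells drawn is therefore at most the current number of entrants. So each draw repeats an earlier cell with conditional probability at most $1/9$.

Let $R_g$ count the repeats in layer $g$. There are at most $\nu_g+R_g$ draws, so
$$\mathbb E[R_g]\le(\mathbb E[\nu_g]+\mathbb E[R_g])/9.$$
These expectations are finite by (a), and hence $\mathbb E[R_g]\le\mathbb E[\nu_g]/8$.

Each entrant to the next layer owns the gate of a different cell, and failed to claim that cell's slot. That cell was drawn at least twice, so $\nu_{g/4}\le R_g$. Layer $a/4^u$ thus has at most $k/8^u$ entrants in expectation. By Markov's inequality, the history is stopped with probability at most
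$$\sum_{u\ge0}\frac{k/8^u}{a/(9\cdot4^u)}=\frac{18k}{a}.\qquad∎$$

By (a), the number of draws is finite with probability 1. The task of a gate waits only at gates of smaller layers. Termination follows as in Section 5.2.

**Lemma 5.5.** *Let $n$ be the number of processes of class $i\le\Lambda$, and let $\pi=\Pr[n>0]$. The expected cost of `Place()` and of collecting in this class is bounded both by*
$$O(\pi M\log M)\qquad\text{and by}\qquad O\big(\mathbb E[n]+\min(k,M)+M^{0.8}\big).$$

*Proof.* Let $Z$ count the pairs consisting of a process and a table that it enters. Let $A$ be the final value of $Size$, or 0 if $n=0$. The sizes of the tables entered or scanned sum to $O(A)$, and there are at most $\log M$ resizes. Applying Lemma 5.4(a) when each table is first entered, the expected cost is
$$O\big(\mathbb E[n+Z+A]+\pi M^{3/4}\log M\big).\tag{1}$$
We always have $n\le M$, $A\le M$ and $Z\le M\log M$. This gives the first bound.

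For the second, consider a resize that starts when $x$ slots of $X$ are nonempty. Call it *inaccurate* if either

- $x\ge M^{3/4}$ and $est<x/2$, or
- $est>2(30k+M^{3/4})$.

The first event has probability at most $\exp(-\sqrt M/8)$, by a Chernoff bound on the samples that fall among those $x$ slots. For the second, every slot that is ever nonempty appears among the first $30k$ entries of the list for $X$. That list is independent of the resize's list, so a Chernoff bound gives probability at most $\exp(-\sqrt M/3)$. Histories with an inaccurate resize therefore contribute $O(1)$ to $\mathbb E[Z+A]$. We now consider the other histories.

Suppose that table $s_u$ is the third or a later table entered by a process. That process owned a slot of $X$ before it read a size at most $s_{u-2}$, and hence before $\mathrm{Resize}(s_{u-1})$ started. By accuracy, and since $s_u\ge M^{3/4}$, there are at most $2s_u$ such processes. Thus
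$$Z\le2n+2\sum_u s_u\le2n+3A.$$

Let $a^*$ be the least power of 4 that is at least $144k+2M^{3/4}$. No accurate estimate exceeds $a^*$. So $Size$ cannot jump over $a^*$, and from $a^*$ onward it grows by factors of exactly 4. To reach $4^ua^*$, each of the tables $a^*,\dots,4^{u-1}a^*$ must be resized in turn. By Lemma 5.4(b), this has probability at most $8^{-u}$.

It follows that $\mathbb E[A]=O(a^*)$. Since also $A\le M$, we get $\mathbb E[A]=O(\min(k,M)+M^{3/4})$. Substituting in (1) gives the second bound. ∎

*Proof of Theorem 5.1(b).* Stages 1 and 2, and the traversal of the flag tree, cost $O(k\log\Lambda)$. We show that the remaining expected cost is $O(k)$.

Call a class $i\ge2$ *oversized* if $k\le M_{i-1}^{0.9}$. A process fails in $X_{i-1}$ only if each of its 30 draws is also drawn by another process. Applying a union bound to the first $k$ groups of 30 entries in the array's list, an oversized class is used with probability at most
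$$k\,(30k/M_{i-1})^{30}=O(M_{i-1}^{-2}).$$
By the first bound of Lemma 5.5, the oversized classes $i\le\Lambda$ contribute $O(1)$ in total. Class $\Lambda+1$ is always oversized and costs $O(N)$ when used, so it too contributes $O(1)$.

For the other classes, sum the second bound of Lemma 5.5.

- The terms $\mathbb E[n]$ sum to at most $k$.
- For $i\ge2$ we have $M_i^{0.8}\le M_{i-1}^{0.9}<k$. These terms grow at least geometrically and $M_1$ is a constant, so they sum to $O(k)$.
- The terms $\min(k,M_i)$ with $M_i\le k$ sum to $O(k)$. Every other class considered has $i=1$ or $k<M_i<k^{5/4}$, and there are $O(1)$ such classes.

The expected cost is $O(k\log\log\log N)$, and Lemma 5.3 applies. ∎

## 6 Lower bounds for DSM model

**Theorem 6.1.** *Fix $\delta<1/2$. Let $\mathcal A$ be a terminating randomized algorithm for the signaling problem with one signaler that uses reads, writes and CAS and has error probability at most $\delta$. Against a strong adaptive adversary, its amortized RMR complexity in the DSM model is at least*
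$$\frac{1-2\delta-o(1)}{32}\,\log\log\log N.$$

**Theorem 6.2** (quantitative form of [8]). *If $\mathcal A$ is moreover deterministic, its amortized RMR complexity in the DSM model is $\Omega(\log\log N)$.*

Corollary 6.9 extends both results to LL/SC.

### 6.1 Overview of proof

The adversary chooses all participants at the start, with random IDs, and never erases one. Their number is taken from a list of $\Theta(\log\log N)$ scales, each the fourth power of the preceding one.

In each round we consider the distribution of a random waiter's next RMR. If a variable is very unlikely relative to the chosen scale, a waiter can access it without anyone noticing. If it is very likely, a small group of helpers contains a process about to perform the same kind of operation on it. That helper masks the other operations and then finishes its call.

In either case a constant fraction of the waiters incur an RMR while remaining hidden. The public part of the execution depends on the scale only through which case occurred. So for $\Omega(\log\log\log N)$ rounds, most scales stay away from the boundary between the cases. If the waiters stop incurring RMRs before then, the signaler must either miss them or spend far too many RMRs looking for them.

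Part 1 gives a way to describe hidden processes. Part 2 constructs and analyzes the adversary.

### 6.2 Proof—Part 1

We describe executions using a *public memory*, which starts with the initial values of all variables. Each process of a chosen collection starts out *hidden*. A hidden process has a *footprint*, initially its module, and keeps a private copy of every variable in its footprint.

If the next step of a process is an RMR on $v$, its *target* is the pair $(v,\text{kind})$. The kind is *write* for a write, *change* for a CAS that would alter the current public value of $v$, and *look* otherwise.

**Definition 6.3.** A *split run* is a sequence of the following moves.

- *Private step.* A hidden process takes its next step, using its private copy of the variable accessed, if any. A variable outside the footprint is first added to it, with the current public value.
- *Exposure.* A hidden process copies its private values to the public memory and becomes *exposed* permanently.
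- *Public step.* An exposed process takes its next step on the public memory.
- *Block.* Some hidden processes with a common target take their next steps on the public memory. One of them is the *cover*. It goes first if the kind is change, and last otherwise.

A *clash* occurs if two processes of the collection have the same ID, if a step accesses the footprint of a different hidden process, or if the variable of a block lies in the footprint of any hidden process.

The outcome of a block depends only on its cover. In a look block nothing changes. In a change block the cover succeeds, and the other operations fail and return the value it installed. In a write block the cover's value survives.

**Lemma 6.4.** *The steps of a finite clash-free split run form a history of $\mathcal A$. At its end, a variable in the footprint of a hidden process holds that process's private value, and every other variable holds its public value. Deleting any hidden processes that have never been covers leaves a clash-free split run with the same public memory and the same responses for the remaining processes.*

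*Proof.* Without clashes, the footprints of hidden processes remain pairwise disjoint, so the stated value of each variable is well defined. Exposures and additions to footprints do not change these values. Every operation is applied to the copy holding the stated value. This proves the first two claims by induction.

A deleted process uses the public memory only by copying from it and by joining blocks as a non-cover. Neither affects anyone else. Deletion creates no clash. ∎

We will use the following consequence. Suppose a clash-free split run has exposed all its covers. Further public steps then continue the history obtained by deleting all hidden processes. So by (T), running the exposed processes round-robin completes their calls with probability 1. Similarly, if all exposed processes are idle, then (T) applies to the private steps of any single hidden process.

**Definition 6.5.** A hidden waiter is *poised* if its next step is an RMR. It is *quiet* if it is idle and its next poll, executed by private steps with fresh random choices, would return without an RMR with probability at least $1/2$. To *advance* a waiter is to let it poll repeatedly, by private steps, until it is poised or quiet.

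Quietness depends only on the waiter's state and its private copy of its own module. If the run is clash-free, all covers are exposed, and all exposed processes are idle, then advancing a waiter ends with probability 1. Indeed, each poll returns or reaches an RMR with probability 1. A poll begun in a non-quiet state reaches an RMR with probability greater than $1/2$.

### 6.3 Proof—Part 2

Let $k_0=1$, $k_1=\lceil\log N\rceil$, and $k_{\ell+1}=k_\ell^4$ for $\ell\ge1$. Let $L$ be largest with $k_{L+1}\le N$, and let $t=\lfloor\frac12\log L\rfloor$. Then
$$L=\Theta(\log\log N),\qquad t=\tfrac12\log\log\log N-O(1).$$

For each $j\in\{2,\dots,L\}$ we define a random split run, called *experiment $j$*. Write $k=k_j$. The experiment uses

- a *crowd* of $k$ waiters;
- $t$ ordered *batches* of $k_{j-1}$ further waiters each;
- one signaler.

There are at most $2k$ processes. Each has an independent random *type*, consisting of a uniformly random ID and an infinite random tape for its choices.

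The rules below treat all hidden non-cover waiters alike, and such waiters affect nobody. We can therefore apply the rules to an imaginary *test waiter* of independent random type, which is never exposed and never a cover. The *weight* of a target is the probability that the test waiter is poised with that target, with the public part of the run held fixed. A target of weight $w>0$ has *level* $\ell$ if $1/k_{\ell+1}<w\le1/k_\ell$.

**Round $i$, for $i=1,\dots,t$.** Advance all hidden waiters. If the total weight of all targets is less than $1/2$, go to the finale. Otherwise, let $m$ be least such that levels at most $m$ carry at least half the total weight. Levels at least $m$ then also carry at least half. There are three cases.

1. *Light round: $j<m$.* Each hidden waiter whose target has level at least $m$ performs its RMR as a private step.
2. *Heavy round: $j\ge m+3$.* Call the targets of level at most $m$ *heavy*. There are fewer than $k_{m+1}$ of them. The first $k_{m+2}$ members of batch $i$ are the *helpers*.
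   - If some heavy target is the target of no helper, abort.
   - Otherwise, for each heavy target perform a block of all hidden waiters with that target, with the first such helper as cover. Perform look blocks first, then change blocks, then write blocks. This order keeps each kind valid until its block occurs.
   - Expose all helpers in order, and run them round-robin until they are idle. They make no more calls.
3. *Boundary: $m\le j\le m+2$.* Abort.

**Finale.** Expose the signaler and run `Signal()` by public steps until it returns. Then let each quiet crowd member in turn run one more poll by private steps, until it returns or is poised. End as soon as one returns, or when all have been tried.

**Cap.** The experiment also ends as soon as its public steps have incurred $k^2$ RMRs in total.

For the analysis, we let the experiment continue after a clash. A waiter whose advance never ends counts as neither poised nor quiet, and does not hold up the others. The experiment aborts if such a waiter becomes a helper. By Part 1, a stage that never ends has probability zero unless a clash has already occurred.

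A strong adversary can carry out the experiment on the real memory, stopping just before any clash. This follows from Lemma 6.4, because its decisions depend only on the algorithm, the chosen IDs, and random choices already made. The choice of IDs makes it a mixture of adversaries with at most $2k$ participants each. So the cost and error guarantees of $\mathcal A$ apply to it.

We *reveal* a helper's type when it is chosen, and the signaler's type when it is exposed. The revealed types form the *record*. The record determines the weights, the case taken in each round, the public memory, and which types are revealed next. This gives the following property.

> **(I)** Conditional on the record, the unrevealed types are independent and have their original distribution. In particular, each unrevealed waiter behaves like an independent test waiter.

We never condition on the absence of clashes when using (I).

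**Lemma 6.6.** *For every $j$, experiment $j$ has a clash with probability $o(1)$.*

*Proof.* Put $\varepsilon=(3t+1)/k^4$. Given the record, a fixed variable lies in the footprint of a given unrevealed process with probability at most $\varepsilon$. Indeed, it lies in that process's module with probability $1/N\le k^{-4}$. Otherwise it can be added only in a light round, through one of three targets, each of weight at most $1/k_m\le k^{-4}$.

We bound each possible first clash using (I).

- Two IDs coincide with probability at most $4k^2/N\le4k^2\varepsilon$.
- In a light round, the variable accessed by one process is conditionally independent of another's footprint at the end of the round. This contributes at most $4k^2\varepsilon$ per round.
- The heavy targets number at most $k$ and are determined before the helpers are revealed. Blocks thus contribute at most $2k^2\varepsilon$ per round.
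- There are at most $k^2$ RMRs by public steps. Each is determined by the record at a time when all hidden processes are unrevealed. They contribute at most $2k^3\varepsilon$.

An access by a process to its own module cannot be the first clash. For a hidden process, this follows from disjointness of footprints. For an exposed process, disjointness held at its exposure, and no footprint grows between its exposure and its last step.

The total is $O((tk^2+k^3)\varepsilon)=O(t/k)=o(1)$. ∎

**Lemma 6.7.** *For some $j$, the probability that experiment $j$ aborts without a clash is $o(1)$.*

*Proof.* By (I), a heavy round lacks a helper for some heavy target with probability at most
$$k_{m+1}(1-1/k_{m+1})^{k_{m+2}}\le k_{m+1}\exp(-k_{m+1}^3)\le1/k_1.$$
Over $t$ rounds this is $o(1)$, for every $j$.

For the boundary case, couple the experiments by taking batch $i$ to be an initial segment of one infinite sequence of types, the same for all $j$. Fix these sequences. If an experiment reaches round $i$, its record is determined by the word of light and heavy cases in the earlier rounds. It depends on $j$ in no other way: only helpers affect the public memory, and the cap can only end the run.

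There are fewer than $2^t$ words of length less than $t$. Each determines at most one value of $m$, which is a boundary for at most three values of $j$. Thus at most $3\cdot2^t$ experiments abort at a boundary. Averaging over the sequences, some $j$ does so with probability at most $3\cdot2^t/(L-1)=o(1)$. ∎

Fix this $j$. Let $E$ be the event that the experiment is clash-free and ends with the return of a poll in the finale.

**Lemma 6.8.** $\Pr[E]\le2\delta$.

*Proof.* Consider a second experiment with the same types, which omits the signaler's exposure and call. It too can be carried out by an adversary until a clash.

The final polls use only private copies of their own modules. So on $E$ the second experiment is also clash-free, and the same poll returns the same value. If that value is false, the first history violates Specification 4.1. If it is true, the second does. Each kind of violation has probability at most $\delta$. ∎

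*Proof of Theorem 6.1.* In a light or heavy round, the selected targets have total weight at least $1/4$. By (I) and Hoeffding's inequality, at least $k/8$ crowd members have a selected target, except with probability $\exp(-k/32)$. Hence, except with probability $o(1)$, every completed round costs at least $k/8$ RMRs.

If the finale is reached, each crowd member is independently not poised with conditional probability greater than $1/2$. Except with probability $\exp(-k/8)$, at least $k/4$ are not poised. In a clash-free run they are quiet. If `Signal()` returns, one of their polls then returns, except with probability $2^{-k/4}$.

Combining these facts with Lemmas 6.6–6.8, with probability at least $1-2\delta-o(1)$ the experiment is clash-free and either reaches the cap or completes $t$ rounds of at least $k/8$ RMRs each. In both cases the real history contains at least $tk/8$ RMRs. It has at most $2k$ participants. So the amortized complexity is at least $(1-2\delta-o(1))\,t/16$, as claimed. ∎

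### 6.4 Deterministic algorithms

The argument here is that of [8, 11], with explicit parameters.

*Proof of Theorem 6.2.* A deterministic algorithm with error probability below $1/2$ never errs. Suppose its amortized complexity is at most an integer $c\ge1$ with $r=2c+1\le\frac12\log\log N$. Put $d=c(r+1)$.

Start with $n_0=\lfloor\sqrt N\rfloor$ hidden waiters with distinct IDs. After $i\le r$ rounds we will have a clash-free split run with

- at most $i$ exposed processes, all idle, which include all covers;
- $n_i\ge n_0^{3^{-i}}$ hidden waiters, each of which has incurred $i$ RMRs.

By deleting the hidden processes, we see that the exposed processes incur at most $d$ RMRs in total, even if a signaler is added.

To perform a round, advance all hidden waiters. We claim that at most $d$ are quiet. Since $N>n_0+rn_0+d$, some process outside the run has a module that nobody has accessed. Add it, expose it, and let it signal. It accesses at most $d$ hidden footprints. If more than $d$ waiters are quiet, keep a quiet one whose footprint it does not access, and delete the other hidden waiters. That waiter's next poll returns the same value with or without the signal, contradicting Specification 4.1.

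Return to the run without the signaler, and delete the quiet waiters. Draw an edge from $p$ to $q\ne p$ if $p$ is poised to access $q$'s footprint. Out-degrees are at most one, so the graph is 3-colorable. Keep a largest color class, and within it the most common kind of target. At least $x=(n_i-d)/9$ waiters remain.

If they target at least $\sqrt x$ different variables, keep one waiter per variable and let each take a private step. This creates no clash.

Otherwise at least $\sqrt x\ge2$ of them share a target, and we keep only those. No edges remain, so the variable lies in none of their footprints. Perform a block and expose its cover. The public steps that complete the cover's call would access at most $d$ hidden footprints. Delete those waiters, and then perform these steps.

In both cases
$$n_{i+1}\ge\sqrt{(n_i-d)/9}-d-1\ge n_i^{1/3}.$$
The last inequality holds because $n_i\ge n_0^{3^{-r}}\ge2^{(\log N)^{1/5}}$, whereas $d=O((\log\log N)^2)$.

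After $r$ rounds, at most $n_r+r\le2n_r$ participants have incurred at least $rn_r>2cn_r$ RMRs. This is a contradiction. ∎

**Corollary 6.9.** *Consider terminating DSM algorithms for signaling with one signaler that use reads and writes, optionally with either CAS or LL/SC. The optimal amortized RMR complexity is $\Theta(\log\log N)$ for deterministic algorithms. It is $\Theta(\log\log\log N)$ for randomized algorithms against a strong adaptive adversary, for every fixed error bound $0\le\delta<1/2$.*

*Proof.* By Theorems 5.1, 6.1 and 6.2, only the lower bounds for LL/SC remain. Attach a fresh tag, consisting of an ID and a private counter, to each value stored. Replace LL by a read that remembers the tagged value. Replace SC by a CAS against that value, or by a read that reports failure if there was no LL. Each operation becomes one operation on the same variable, so behavior and RMRs are preserved. ∎

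## 7 Additional complexity bounds

### 7.1 Simulating the CC model

One motivation of [8] was to rule out a simulation of the CC model with constant amortized overhead. Theorem 5.1 lets us find the optimal overhead.

Say that a linearizable DSM implementation of a read/write register has *overhead* $\alpha$ if every finite history without pending operations has a linearization whose write-through CC cost is at least $1/\alpha$ times the history's DSM cost. Using one such implementation per variable simulates any read/write CC algorithm.

**Theorem 7.1.** *There is a deterministic terminating implementation from reads and writes, using unbounded space, with overhead $O(\log\log N)$. Every deterministic terminating implementation from reads, writes, and either CAS or LL/SC has overhead $\Omega(\log\log N)$.*

*Proof.* For the lower bound, implement the flag of the CC solution in Section 4. Pending operations can be completed without adding participants. So the resulting signaling algorithm has amortized complexity $O(\alpha)$, and Corollary 6.9 applies.

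For the upper bound we follow the usual pattern of directory-based invalidation. A register $Cur$ holds a version number and a value. Each version $i$ has a gate $G_i$ and an instance $S_i$ of the deterministic signaling algorithm.

- To write $y$, read the version $i$ from $Cur$. Then pass $G_i$ with the task "signal on $S_i$, then set $Cur:=(i+1,y)$".
- To read when no pair is remembered, *fetch*: read $Cur$, remember the pair, and return its value.
- To read with remembered pair $(i,x)$, poll $S_i$. If the answer is false, return $x$. Otherwise pass $G_i$, which already has an owner, and then fetch.

Linearize the write of a gate's owner at its update of $Cur$. Linearize the other writes that pass this gate immediately before it. Each of them read version $i$ before that update and returns after it.

Linearize a fetching read at its read of $Cur$, and any other read at the start of its poll. In the latter case the signal has not yet returned, so $Cur$ still holds $(i,x)$. Thus all reads return correct values. Termination follows from that of the gates and signaling instances.

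Let $R$ be the CC cost of this linearization. Between a fetch by $p$ and its preceding read, if there is one, the version has changed. So the fetch is a CC RMR unless $p$'s preceding operation was a write, to which we charge it. There are therefore at most $R$ fetches and at most $R$ writes.

Every participant of $S_i$ has fetched version $i$ or is its signaler. The instances thus cost $O(R\log\log N)$ in total, and all other work costs $O(R)$. ∎

### 7.2 Many signalers without waiting

Fetch-And-Increment removes the separation for terminating algorithms [8]. No single-variable primitive does so if there are many signalers and they cannot wait for one another. The proof adapts the halving adversary for Write-All [5].

**Theorem 7.2.** *Allow any number of processes to call `Signal()`. Consider an error-free, possibly randomized algorithm in which any call, run alone after any finite history, returns with probability 1. Even with arbitrary atomic operations on single variables, its amortized RMR complexity in the DSM model against a strong adaptive adversary is $\Omega(\log N)$.*

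*Proof.* Take $n=\lfloor N/2\rfloor$ waiters and $n$ other processes as signalers. In a *sweep*, each waiter in turn completes one poll. If each of the first $\lceil\log n\rceil$ sweeps costs at least $n/4$ RMRs, we are done. Otherwise stop after the first cheaper sweep.

Let $U$ be the set of waiters that incurred no RMR in this sweep, and whose modules nobody else accessed during it. Then $|U|\ge n/2$. We maintain that no other process has accessed the module of any member of $U$ since this sweep began.

While $U$ is nonempty, no signal can return. If one did, we could move the last poll of a member of $U$ to the end of the history without changing any response. That poll returned false, contradicting Specification 4.1.

We can therefore run each signaler until it is about to access the module of a member of $U$. Remove from $U$ the $\lceil|U|/2\rceil$ members with the most such pending accesses, and let the accesses to their modules occur. This costs at least $n/2$ RMRs and preserves the invariant. It can be repeated $\Omega(\log n)$ times, for $\Omega(N\log N)$ RMRs in total. ∎

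## 8 RMRs vs. Observed Performance

These results concern the RMR measure. Our algorithms exploit the fact that scanning one's own module is free in that measure, and the constants in the randomized algorithm are very large. We make no claim about their speed on real machines. Golab's caution [8, Section 8] also applies here: one RMR in the CC model may generate many invalidation messages, so a separation in RMRs need not be a separation in messages.

## 9 Conclusion

The amortized separation between the CC and DSM models persists under randomization and bounded error, against a strong adaptive adversary. For terminating one-signaler algorithms that use reads, writes, and either CAS or LL/SC, its size is $\Theta(\log\log\log N)$ with randomization and $\Theta(\log\log N)$ without.

We leave open the complexity against an oblivious adversary, whether wait-free algorithms can match our upper bounds, and whether the simulation of Theorem 7.1 can be carried out in bounded space.

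## References

[1] D. Alistarh, J. Kopinsky, A. Matveev, and N. Shavit. The LevelArray: a fast, practical long-lived renaming algorithm. arXiv:1405.5461, 2014.

[2] J. Anderson and Y.-J. Kim. An improved lower bound for the time complexity of mutual exclusion. *Distributed Computing*, 15(4):221–253, 2002.

[3] H. Attiya, D. Hendler, and P. Woelfel. Tight RMR lower bounds for mutual exclusion and other problems. In *Proc. STOC*, pages 217–226, 2008.

[4] A. Broder and A. Karlin. Multilevel adaptive hashing. In *Proc. SODA*, 1990.

[5] J. Buss, P. Kanellakis, P. Ragde, and A. Shvartsman. Parallel algorithms with processor failures and delays. *Journal of Algorithms*, 20(1), 1996.

[6] R. Danek and V. Hadzilacos. Local-spin group mutual exclusion algorithms. In *Proc. DISC*, 2004.

[7] G. Giakkoupis and P. Woelfel. A tight RMR lower bound for randomized mutual exclusion. In *Proc. STOC*, pages 983–1002, 2012.

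[8] W. Golab. A complexity separation between the cache-coherent and distributed shared memory models. In *Proc. PODC*, 2011. arXiv:1109.5153.

[9] W. Golab, V. Hadzilacos, D. Hendler, and P. Woelfel. RMR-efficient implementations of comparison primitives using read and write operations. *Distributed Computing*, 25(2):109–162, 2012.

[10] W. Golab, L. Higham, and P. Woelfel. Linearizable implementations do not suffice for randomized distributed computation. In *Proc. STOC*, 2011. arXiv:1103.4690.

[11] Y.-J. Kim and J. Anderson. A time complexity bound for adaptive mutual exclusion. In *Proc. DISC*, 2001.

[12] P. van Emde Boas. Preserving order in a forest in less than logarithmic time. In *Proc. FOCS*, 1975.

[13] D. Willard. Log-logarithmic selection resolution protocols in a multiple access channel. *SIAM Journal on Computing*, 15(2), 1986.

[14] J.-H. Yang and J. Anderson. A fast, scalable mutual exclusion algorithm. *Distributed Computing*, 9(1), 1995.
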